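# SUBGRADIENTS OF LOWER SEMICONTINUOUS FUNCTIONS ON LOCALLY CONVEX SPACES WITH A COUNTABLE NETWORK

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Rockafellar's theory of generalized derivatives [**21**] is set in an arbitrary locally convex space, but its basic existence theorem concerns Banach spaces. On a Banach space every proper lower semicontinuous function has subgradients at a dense set of points of its domain. This is due to McLinden [**15**] and to Borwein and Stròjwas ([**4**], Theorem 1.3), who also show that it fails in certain Fréchet spaces and incomplete inner product spaces. We ask in which spaces it is true.

The classical counterexamples are convex ([**5**], [**6**], [**13**], [**14**], [**17**]; see also [**24**]). Fonf [**10**] obtained them in every incomplete separable normed space. However, the subgradients of a convex function depend only on the dual pair, so such examples cannot distinguish between topologies with the same dual. There are also locally convex versions of Ekeland's principle [**9**], such as [**11**] and [**20**]. They use a family of seminorms or the gauge of a bounded set, whereas a subgradient calls for a single continuous seminorm.

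For a Banach space $X$, let $X^*_c$ denote $X^*$ with the topology of uniform convergence on the compact subsets of $X$. We prove the following.

(i) For every Banach space $X$, the existence theorem holds in $X^*_c$, even for lower Hadamard subgradients. In particular, a proper weak\* lower semicontinuous function on $X^*$ has Fréchet subgradients *belonging to $X$* at a norm dense set of points of its domain.

(ii) Among locally convex spaces with a countable network, the existence theorem for lower Hadamard subgradients holds exactly in the separable Banach spaces and the spaces $X^*_c$ with $X$ separable. The same is true of Ekeland's principle with one continuous seminorm. Every separable metrizable space and every Souslin space has a countable network.

(iii) The same two families are the only ones satisfying the theorem of McLinden, Borwein and Stròjwas among separable spaces with an $\mathbf N^{\mathbf N}$-base of neighbourhoods, and among Mackey spaces with a countable network.

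The convex case of (i) is contained in the work of Phelps [**19**] and of Brøndsted and Rockafellar [**6**]. Statements (ii) and (iii) cannot be proved with convex functions alone.

Section 1 collects definitions and known results. Section 2 proves (i), and Section 3 proves (ii) and (iii). The examples of Section 4 show that the existence theorem does not pass to products and that the countability assumption is needed. They also show, under the continuum hypothesis, that a countable network alone does not suffice in (iii).

**1. Subgradients and countable networks.** Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$, and $\mathfrak n(x)$ is the family of neighbourhoods of $x$. We call $E$ a Banach space if its topology is given by a complete norm. A *barrel* is a closed, absolutely convex, absorbing set. The indicator function of $C$ is denoted by $\Psi_C$.

Let $f:E\to(-\infty,+\infty]$ be proper and lower semicontinuous, and let $x\in\operatorname{dom}f$. The *lower Hadamard derivative* and the *upper subderivative* are

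$$f_+(x;y):=\liminf_{y'\to y,\ t\downarrow0}\frac{f(x+ty')-f(x)}t,$$

$$f^\uparrow(x;y):=\sup_{Y\in\mathfrak n(y)}\ \inf_{\substack{W\in\mathfrak n(x)\\ \lambda>0}}\ \sup_{\substack{x'\in W,\ 0<t<\lambda\\ f(x')\le f(x)+\lambda}}\ \inf_{y'\in Y}\frac{f(x'+ty')-f(x')}t .$$

The sets $\partial_+f(x)$ and $\partial^\uparrow f(x)$ consist of the elements of $E^*$ majorized by $f_+(x;\cdot)$ and $f^\uparrow(x;\cdot)$ respectively.

PROPOSITION 1.1 ([**21**]; see [**4**], Section 1). *One has $f_+(x;\cdot)\le f^\uparrow(x;\cdot)$. Either $f^\uparrow(x;0)=0$ and $\partial^\uparrow f(x)\ne\emptyset$, or $f^\uparrow(x;0)=-\infty$ and $\partial^\uparrow f(x)=\emptyset$. If $f$ is convex, $\partial^\uparrow f(x)$ is its usual subdifferential $\partial f(x)$.*

Consequently $\partial^\uparrow f(x)=\emptyset$ if the following descent condition holds.

(D) For every $Y\in\mathfrak n(0)$ there are $W\in\mathfrak n(x)$ and $\lambda>0$ such that, for all $x'\in W\cap\operatorname{dom}f$ and $0<t<\lambda$, some $h\in tY$ satisfies $f(x'+h)\le f(x')-t$.

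PROPOSITION 1.2 (Borwein and Preiss [**3**]). *If $E$ is a separable Banach space or a Hilbert space, then $\{x\mid\partial_+f(x)\neq\emptyset\}$ is dense in $\operatorname{dom}f$.*

PROPOSITION 1.3 (Banach and Dieudonné; see [**22**], IV.6). *Let $X$ be a Banach space. The topology of $X^*_c$ is the finest topology agreeing with the weak\* topology on every ball. It is also the topology of uniform convergence on the null sequences of $X$. The dual of $X^*_c$ is $X$.*

PROPOSITION 1.4 (Dixmier and Ng [**16**]). *Let $B$ be a compact barrel in $E$. The linear functionals on $E$ which are continuous on $B$ form a Banach space $X$ under the supremum norm on $B$. Evaluation identifies the vector space $E$ with $X^*$ and $B$ with its unit ball.*

A *network* is a family of subsets of $E$ such that every open set is a union of members of the family. A space with a countable network is hereditarily Lindelöf and hereditarily separable. The property passes to coarser topologies, countable products and countable unions. Thus $X^*_c$ has it whenever $X$ is separable.

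A translation invariant metric $d$ on $E$ will be called *admissible* if it defines a locally convex topology coarser than that of $E$. We then write $|w|:=d(w,0)$.

PROPOSITION 1.5. *Let $E$ have a countable network. Given countably many closed sets and continuous seminorms, there is an admissible metric for which they remain closed and continuous.*

*Proof.* Include $\{0\}$ among the closed sets. Each complement is a countable union of open balls of continuous seminorms. Use these seminorms together with the given ones. ∎

An $\mathbf N^{\mathbf N}$-*base* is a base $(U_\alpha)_{\alpha\in\mathbf N^{\mathbf N}}$ of neighbourhoods of zero with $U_\beta\subset U_\alpha$ whenever $\alpha\le\beta$. Metrizable spaces, their strong duals and their countable inductive limits have such bases (see [**12**]). So does $X^*_c$ for separable $X$. The next fact is known (compare [**1**]).

PROPOSITION 1.6. *A separable space with an $\mathbf N^{\mathbf N}$-base has a countable network.*

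*Proof.* Let $(a_k)$ be dense. For a finite sequence $s$ put $D_s:=\bigcap\{U_\beta\mid\beta\text{ extends }s\}$. Fix $x$ and $\alpha$, and suppose $x-a_k\notin D_{\alpha|k}$ for all $k$. Choose $\beta_k$ extending $\alpha|k$ with $x-a_k\notin U_{\beta_k}$. Then $\beta:=\sup\beta_k$ is finite valued and $x-U_\beta$ contains no $a_k$, which is impossible. Hence $x\in a_k+D_{\alpha|k}\subset x-U_\alpha+U_\alpha$ for some $k$. The sets $a_k+D_s$ therefore form a network. ∎

**2. The dual Banach case.** In this section $X$ is an arbitrary Banach space, $E:=X^*_c$, and $B$ is the unit ball of the dual norm. The set $B$ is compact in $E$, and every weak\* lower semicontinuous function is lower semicontinuous on $E$.

Call $z\in X$ a *strong subgradient* of $f$ at $x$ if there is a continuous seminorm $P$ on $E$ such that, for every $\gamma>0$,

$$f(x+h)\ge f(x)+\langle h,z\rangle-\gamma P(h)\quad\text{whenever }P(h)\text{ is small enough.}$$

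Such a $z$ belongs to $\partial_+f(x)$. It is also a Fréchet subgradient for the norm, since $P$ is bounded on $B$.

THEOREM 2.1. *Let $f$ be proper, lower semicontinuous and bounded below on $E$. Let $\epsilon,\lambda>0$ and $f(x_0)\le\inf f+\epsilon$. Then $f$ has a strong subgradient $z\in X$ at a point $x$ such that*

$$\|x-x_0\|\le\lambda,\qquad f(x)\le f(x_0),\qquad\|z\|\le11\epsilon/\lambda .$$

The proof combines the iteration of Borwein and Preiss [**3**] with the compactness argument behind Proposition 1.3.

Call a seminorm $p$ on $E$ *smooth* if $p=N\circ T$, where $T:E\to c_0$ is continuous and linear, and $N$ is an equivalent norm on $c_0$ with Fréchet differentiable square. For each $0<\theta<1$ there is such an $N$ with $\theta\|\cdot\|_\infty\le N\le\|\cdot\|_\infty$. Following Kuiper (see [**2**]), one may take the gauge of

$$\Big\{a\in c_0\ \Big|\ \sum_i(|a_i|-1)_+^2\le(\theta^{-1}-1)^2\Big\}.$$

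The sum is locally finite, so differentiability follows from the implicit function theorem.

LEMMA 2.1. *Let $g:E\to[0,+\infty]$ be lower semicontinuous and let $b<\inf(g+\|\cdot\|^2)$. There is a smooth seminorm $p\le\|\cdot\|$ with $g+p^2\ge b$ on $E$.*

*Proof.* We may assume $b>0$. Fix $r>0$ with $b<r^2<\inf(g+\|\cdot\|^2)$. We choose nonempty finite sets $Z_n\subset X$, of elements of norm at most $1/n$, such that

$$g+q_n^2>r^2\ \text{ on }(n+1)rB,\qquad q_n(x):=\max\{|\langle x,z\rangle|\mid z\in Z_1\cup\dots\cup Z_n\}.$$

The open sets $\{g+\langle\cdot,z\rangle^2>r^2\}$ with $\|z\|\le1$ cover $2rB$. A finite subcover gives $Z_1$. For $n\ge2$ the set

$$\{x\in(n+1)rB\mid g(x)+q_{n-1}(x)^2\le r^2\}$$

is compact and misses $nrB$. It is therefore covered by finitely many sets $\{\langle\cdot,z\rangle>r\}$ with $\|z\|\le1/n$. This gives $Z_n$.

List the sets $Z_n$ consecutively as a null sequence $(z_i)$ and put $Tx:=(\langle x,z_i\rangle)_i$. Then $T:E\to c_0$ is continuous, $\|Tx\|_\infty\le\|x\|$, and $g(x)+\|Tx\|_\infty^2>r^2$ for all $x$. Take $p:=N\circ T$ with $\theta^2r^2\ge b$. ∎

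*Proof of Theorem 2.1.* Put $f_0:=f-\inf f$, $c_n:=2^{2-n}\epsilon/\lambda^2$ and $\epsilon_n:=8^{-n}\epsilon$. Suppose that $f_n\ge0$ is lower semicontinuous and

$$(2.1)\qquad f_n(x_n)\le\inf f_n+\epsilon_n .$$

The function $f_n+c_n\|\cdot-x_n\|^2$ has compact sublevel sets. It attains its minimum $m_n\le f_n(x_n)$ at some point $x_{n+1}$, and (2.1) gives

$$\|x_{n+1}-x_n\|\le(\epsilon_n/c_n)^{1/2}=2^{-n-1}\lambda .$$

Lemma 2.1, applied to $f_n(x_n+\cdot)/c_n$, provides a smooth $p_n\le\|\cdot\|$ such that

$$f_{n+1}:=f_n+c_np_n(\cdot-x_n)^2\ge m_n-\epsilon_{n+1}.$$

Since $f_{n+1}(x_{n+1})\le m_n$, inequality (2.1) holds for $n+1$.

The points $x_n$ converge in norm to some $x$, with $\|x-x_n\|\le2^{-n}\lambda$. As $f_0(x_n)\le f_n(x_n)\le f_0(x_0)$, we have $f(x)\le f(x_0)$. Let $\varphi:=\sum_nc_np_n(\cdot-x_n)^2$. For $l\le n$ and $x'\in E$,

$$f_l(x_n)\le f_n(x_n)\le f_0(x')+\varphi(x')+\epsilon_n .$$

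Letting first $n$ and then $l$ tend to infinity shows that $x$ minimizes $f+\varphi$.

By smoothness,

$$p_n(x+h-x_n)^2=p_n(x-x_n)^2+\langle h,z_n\rangle+r_n(h),$$

where $z_n\in X$, $|\langle h,z_n\rangle|\le2^{1-n}\lambda p_n(h)$, $r_n(h)=o(p_n(h))$ and

$$0\le r_n(h)\le4\lambda p_n(h)+p_n(h)^2 .$$

The series $P:=\sum_n2^{-n/3}p_n$ converges uniformly on balls, so $P$ is continuous by Proposition 1.3. If $P(h)\le1$, then

$$c_nr_n(h)\le c_n\big(4\lambda2^{n/3}+2^{2n/3}\big)P(h),$$

and these coefficients are summable. Each term is $o(P(h))$, so $\sum c_nr_n(h)=o(P(h))$. Hence $z:=-\sum c_nz_n\in X$ is a strong subgradient of $f$ at $x$. Finally $\|z\|\le\sum c_n2^{1-n}\lambda=32\epsilon/(3\lambda)$. ∎

COROLLARY 2.1. *A proper lower semicontinuous function $f$ on $X^*_c$ has strong subgradients at a norm dense set of points of its domain. At these points $\emptyset\ne\partial_+f(x)\subset\partial^\uparrow f(x)$.*

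*Proof.* Given $x_0\in\operatorname{dom}f$, choose a closed $W\in\mathfrak n(x_0)$ on which $f>f(x_0)-1$. Apply Theorem 2.1 to $f+\Psi_W$, with $\epsilon=1$ and any $\lambda$ for which $x_0+\lambda B\subset\operatorname{int}W$. ∎

For convex sets the next statement is the weak\* support theorem of Phelps [**19**].

COROLLARY 2.2. *Let $C$ be closed in $X^*_c$. The points at which $\Psi_C$ has a nonzero strong subgradient are norm dense in the norm boundary of $C$.*

*Proof.* Let $y\notin C$, let $x_0$ be a nearest point of $C$ to $y$, and put $r:=\|x_0-y\|$ and $\epsilon:=r^2/13$. It suffices to find a point of the required kind within $2r$ of $y$. Lemma 2.1 gives a smooth $p\le\|\cdot\|$ with $p(\cdot-y)^2\ge r^2-\epsilon$ on $C$. By Theorem 2.1, $\Psi_C+p(\cdot-y)^2$ has a strong subgradient $z$ with $\|z\|\le11r/13$ at some $x\in C$ with $\|x-x_0\|\le r$.

Let $\zeta$ be the derivative of $p(\cdot-y)^2$ at $x$. Then $\langle x-y,\zeta\rangle=2p(x-y)^2\ge24r^2/13$, so $\|\zeta\|\ge12r/13$. Thus $z-\zeta$ is a nonzero strong subgradient of $\Psi_C$ at $x$. ∎

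**3. The converse for spaces with a countable network.** Consider the following weak form of the existence theorem.

(S) For every proper lower semicontinuous $f$ on $E$ which is bounded below, $\partial^\uparrow f(x)\ne\emptyset$ at some point $x\in\operatorname{dom}f$.

THEOREM 3.1. *Let $E$ have a countable network and satisfy* (S). *Then one of the following holds*:

(a) *$E$ is a separable Banach space*;

(b) *$E$ is the dual of a separable Banach space $X$, with a topology lying between the weak\* topology and that of $X^*_c$.*

The main tool is a construction of nonconvex functions satisfying (D) everywhere on their domains. Let $d$ be an admissible metric. Consider triples $(u_k,v_k,\delta_k)\in E\times E\times[0,1]$, indexed by a nonempty subset of $\mathbf N=\{1,2,\dots\}$, and put

$$w_k(s):=u_k+sv_k\quad\text{for }s\in J_k:=[\delta_k,1]\setminus\{0\}.$$

We call this family a *fan* if:

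(F1) the set of all $v_k$ is bounded in $E$;

(F2) $(0,0)$ lies in the closure, in $E\times\mathbf R$, of the set of all $(u_k,\delta_k)$;

(F3) $\omega(r):=\sup\{|w_k(s)|\mid k\text{ arbitrary},\ s\in J_k,\ s\le r\}$ tends to $0$ as $r\downarrow0$;

(F4) if the $k_j$ are distinct, $s_j\in J_{k_j}$ and $\inf s_j>0$, then $w_{k_j}(s_j)$ has no $d$-limit in $E$.

The first two conditions refer to the topology of $E$ and will give descent. The last two refer to $d$ and will give lower semicontinuity.

PROPOSITION 3.1. *Let $E=\bigcup_{m\ge1}N_m$, where each $N_m$ is $d$-closed. Suppose that for every $m$ and every finite dimensional compact set $K$ there is a fan such that*

$$(3.1)\qquad(K+w_k(s))\cap N_m=\emptyset\quad\text{for all }k\text{ and all }s\in J_k .$$

*Then there is a proper lower semicontinuous $f:E\to[-1,0]\cup\{+\infty\}$ with $\partial^\uparrow f(x)=\emptyset$ for all $x\in\operatorname{dom}f$.*

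*Proof. Construction.* We build a tree of finite sequences of integers, starting with $K_\emptyset:=\{0\}$. If a node $\sigma$ of length $m-1$ and a set $K_\sigma$ are given, choose a fan satisfying (3.1) for $K_\sigma$ and $N_m$. Its indices $k$ give the successors $\sigma k$ of $\sigma$. Denote its data by $u_{\sigma k},v_{\sigma k},\delta_{\sigma k},w_{\sigma k},J_{\sigma k}$ and its modulus in (F3) by $\omega_\sigma$. Put

$$K_{\sigma k}:=K_\sigma+u_{\sigma k}+[0,1]v_{\sigma k},$$

$$\rho_{\sigma k}(s):=\min\big\{s,\ 1/k,\ d\big(K_\sigma+w_{\sigma k}(J_{\sigma k}\cap[s,1]),\,N_m\big)\big\}\qquad(0<s\le1).$$

The function $\rho_{\sigma k}$ is continuous and nondecreasing. It is positive by (3.1) and compactness.

For each node $\sigma$, of length $m$ say, choose a positive continuous nondecreasing function $\eta_\sigma$ on $(0,1]$ with

$$\eta_\sigma(s)\le s/4,\qquad\omega_\sigma(\eta_\sigma(s))\le2^{-m-1}\rho_{\sigma|i}(s)\quad(1\le i\le m).$$

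Indeed, (F3) gives a positive nondecreasing function satisfying these inequalities, and its integral over $(0,s]$ is a continuous one.

A *path* of length $m\ge0$ is a node $\sigma$ of length $m$ together with numbers $s_1,\dots,s_m$ such that

$$s_i\in J_{\sigma|i},\qquad s_i\le\eta_{\sigma|(i-1)}(s_{i-1}),\qquad\text{where }s_0:=1 .$$

Its *end* is $\sum_iw_{\sigma|i}(s_i)$ and its *value* is $-\sum_i\sqrt{s_i}\in[-1,0]$. For $1\le i\le m$ the choice of the functions $\eta$ gives

$$(3.2)\qquad\sum_{l>i}|w_{\sigma|l}(s_l)|\le\tfrac12\rho_{\sigma|i}(s_i),\qquad\sum_{l\ge i}\sqrt{s_l}\le2\sqrt{s_i}.$$

Let $f(x)$ be the infimum of the values of the paths with end $x$, and $+\infty$ if there is none. The empty path shows that $f$ is proper.

*A compactness property.* Consider a sequence of paths, with parameters $s_i^j$, whose ends $d$-converge to $x\in E$. We claim that there are a path $(\sigma;s_1,\dots,s_m)$ with end $x$ and a subsequence with the following properties. All its paths begin with $\sigma$, one has $s^j_i\to s_i$ for $i\le m$, and one of two cases occurs:

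(A) all its paths have length $m$;

(B) all its paths are longer than $m$, and $s^j_{m+1}\to0$.

Start with $m=0$. Suppose we have a subsequence whose paths begin with a node $\sigma$ of length $m$, with $s_i^j\to s_i>0$ for $i\le m$. By continuity $(\sigma;s_1,\dots,s_m)$ is a path; let $e_m$ be its end.

If (A) or (B) holds along a further subsequence, we stop. Then $x=e_m$. In case (B) this follows from (F3), (3.2) and the bound $\rho(s)\le s$.

Otherwise we may assume that the paths are longer than $m$ and that $s^j_{m+1}\to s_{m+1}>0$. Let $k_j$ be their entries in position $m+1$. Suppose the $k_j$ were distinct along a subsequence. By (3.2) the terms after position $m+1$ would contribute at most $1/k_j\to0$. Then $w_{\sigma k_j}(s^j_{m+1})$ would $d$-converge to $x-e_m$, contrary to (F4). So we may take $k_j$ constant and pass from $m$ to $m+1$.

Whenever this process reaches a node $\sigma$ of length $m\ge1$, we have $|x-e_m|\le\frac12\rho_\sigma(s_m)$ by (3.2), while $d(e_m,N_m)\ge\rho_\sigma(s_m)$. Hence $x\notin N_m$. Since the sets $N_m$ cover $E$, the process must stop, and the claim is proved.

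In both cases the values converge, along the subsequence, to the value of the limiting path, by (3.2). It follows that the infimum defining $f$ is attained on $\operatorname{dom}f$ and that $f$ is lower semicontinuous for $d$. Thus $f$ is lower semicontinuous on $E$.

*Descent.* Suppose (D) fails at $x\in\operatorname{dom}f$ for some $Y$, which we may take absolutely convex. Using $d$-balls for $W$, we find $x_j\in\operatorname{dom}f$ and $t_j>0$ with $|x_j-x|\to0$, $t_j\to0$ and

$$(3.3)\qquad f(x_j+h)>f(x_j)-t_j\quad\text{for all }h\in t_jY .$$

Choose paths with ends $x_j$ and values $f(x_j)$, and apply the claim to obtain $\sigma$ and $m$. By (F1) there is $a>0$ with $av_{\sigma k}\in\frac12Y$ for all $k$. Note that $\eta_\sigma(s_m^j)\to\eta_\sigma(s_m)>0$.

In case (A), use (F2) to choose, for each $j$, an index $k$ with $u_{\sigma k}\in\frac12t_jY$ and $\delta_{\sigma k}\le at_j$. For large $j$ we may extend the $j$th path by the entry $k$ and the parameter $at_j$. Its end moves by $u_{\sigma k}+at_jv_{\sigma k}\in t_jY$, and its value drops by $\sqrt{at_j}\ge t_j$.

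In case (B), replace $s^j_{m+1}$ by $s^j_{m+1}+at_j$. For large $j$ this gives a path, because the new parameter tends to zero and the functions $\eta$ are nondecreasing. The end moves by a vector $at_jv_{\sigma k}\in t_jY$. For large $j$ the value drops by at least

$$\frac{at_j}{2\,(s^j_{m+1}+at_j)^{1/2}}\ge t_j .$$

Both cases contradict (3.3). ∎

LEMMA 3.1. *If $E$ has a countable network and satisfies* (S), *there is a decreasing sequence of barrels such that every neighbourhood of zero contains one of them.*

*Proof.* By regularity we may take a countable network consisting of closed sets. Let $N_1,N_2,\dots$ be those members whose linear spans have infinite codimension, and choose an admissible metric for which they are closed. Given $m$ and a finite dimensional compact set $K$, take $v\notin\operatorname{span}(N_m\cup K)$. The single triple $(0,v,0)$ is a fan satisfying (3.1). By Proposition 3.1 and (S), some point $x_0$ belongs to no $N_m$.

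For each member $N$ of the network containing $x_0$, let $D_N$ be the closed absolutely convex hull of $N-x_0$. Its span has finite codimension. Hence there is a finite dimensional compact absolutely convex set $Q_N$ such that all the sets $D_N+i^{-1}Q_N$, $i\in\mathbf N$, are barrels.

If $U\in\mathfrak n(0)$ is closed and absolutely convex, choose $N$ with $x_0\in N\subset x_0+\frac12U$. Then $D_N+i^{-1}Q_N\subset U$ for large $i$. Enumerate these barrels and take successive intersections. ∎

The triangular argument in the next proof goes back to Eidelheit [**8**].

LEMMA 3.2. *Let $E$ satisfy* (S). *Let $(B_n)$ be a decreasing sequence of barrels such that every neighbourhood of zero contains one of them. Then some $B_n$ is bounded.*

*Proof.* Suppose not. Each $B_n$ is then weakly unbounded, while each element of $E^*$ is bounded on some $B_n$. After passing to a subsequence we find $z_n\in E^*$ which is unbounded on $B_n$ and bounded on $B_{n+1}$. Define the bounded continuous function

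$$f(x):=\sum_n2^{-n}\arctan\langle x,z_n\rangle .$$

Fix $n\le l$ and put $Th:=(\langle h,z_i\rangle)_{i\le l}$. A closed absolutely convex set in $\mathbf R^l$ is the sum of its largest linear subspace and a bounded set. Hence, for $n\le i\le l$, the set $\operatorname{cl}T(B_i)$ contains a line through zero on which the first $i-1$ coordinates vanish and the $i$th does not. These lines lie in $\operatorname{cl}T(B_n)$, and their span contains the $n$th unit vector $e_n$. Thus

$$(3.4)\qquad-e_n\in\operatorname{cl}T(tB_n)\quad\text{for all }t>0 .$$

Given $x\in E$ and $Y\in\mathfrak n(0)$, choose $n$ with $B_n\subset Y$, and let $W:=\{x'\mid|\langle x'-x,z_n\rangle|<1\}$. There is $c>0$ such that, for $x'\in W$, decreasing $\langle x',z_n\rangle$ by $1$ lowers the $n$th term of $f$ by at least $c$. Choose $l\ge n$ with $\pi2^{-l}<c/4$. By (3.4), for every $t>0$ there is $h\in tY$ with $\|Th+e_n\|_\infty<c/4$. Then $f(x'+h)\le f(x')-c/2$ for all $x'\in W$. So (D) holds at every point, contrary to (S). ∎

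For separable spaces the following lemma is a consequence of Fonf's theorem [**10**]. We give a direct proof.

LEMMA 3.3. *A normed space satisfying* (S) *is complete.*

*Proof.* Otherwise there are $a_n\in E$ with $\|a_n\|\le4^{-n}$ whose sum, taken in the completion, is not in $E$. For $x\in E$ put

$$f(x):=\min\Big\{\sum2^{-n}(1-s_n)\ \Big|\ s\in[0,1]^{\mathbf N},\ \sum s_na_n=x\Big\},$$

with $\min\emptyset=+\infty$. This function is proper, convex and nonnegative. It is lower semicontinuous by compactness of $[0,1]^{\mathbf N}$.

Let $z\in\partial f(x)$ and let $s$ attain the minimum. Since $\sum a_n\notin E$, we have $s_n<1$ for infinitely many $n$. Increasing such an $s_n$ shows that $\langle a_n,z\rangle\le-2^{-n}$, which is impossible for large $n$. ∎

*Remark.* Lemmas 3.2 and 3.3 do not use separability. They show that a metrizable space satisfies (S) only if it is a Banach space. In particular the existence theorem holds in no other member of the class of Baire metrizable spaces studied in [**4**].

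LEMMA 3.4. *Let $E$ have a countable network and satisfy* (S). *Then every bounded barrel $B$ in $E$ is a neighbourhood of zero or is compact.*

*Proof.* Suppose $B$ is neither, and let $\|\cdot\|$ be its gauge. Then $E$ is infinite dimensional and no neighbourhood of zero is norm bounded. We find an admissible metric for which $B$ is closed and for which, given any $R>0$, there is a fan with $v_k\in B$ and $\|u_k\|\ge R$. For $R>m+1+\sup_{x\in K}\|x\|$ such a fan satisfies (3.1) with $N_m:=mB$. Proposition 3.1 then contradicts (S).

*Case 1: $B$ is not precompact.* There are a continuous seminorm $p$ and points $b_i\in B$ with $p(b_i-b_j)\ge1$ for $i\ne j$. Choose $d$ so that $B$ is closed and $p$ is continuous.

For each $n$, zero lies in the closure of $\{u\mid\|u\|>R,\ |u|<1/n\}$. Take a countable dense subset $A_n$ of this set, and enumerate all pairs $(u,1/n)$ with $u\in A_n$ as $(u_k,\delta_k)$. Then (F2) holds. Since $B$ is bounded, (F1) and (F3) hold for any choice of $v_k\in B$.

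No finite dimensional subspace is within $p$-distance $1/3$ of every $b_i$, because $p$-bounded subsets of such a subspace are totally bounded for $p$. So we can choose $v_k\in B$ successively, at $p$-distance at least $1/3$ from $\operatorname{span}\{u_1,\dots,u_k,v_1,\dots,v_{k-1}\}$. Then

$$p(w_k(s)-w_l(s'))\ge s/3\quad\text{for }l<k,$$

which gives (F4).

*Case 2: $B$ is precompact.* As $B$ is closed, Lindelöf and not compact, it contains a sequence $(v_k)$ with no cluster point in $E$. Choose $d$ so that $B$ and the closures of all tails of this sequence are $d$-closed. Then $(v_k)$ has no $d$-cluster point in $E$.

By Riesz's lemma there is a norm bounded sequence $(b_i)$ with $\|b_i-b_j\|\ge R$ for $i\ne j$. It is precompact in $E$, so we may assume that it is $d$-Cauchy. Enumerate the pairs

$$(b_i-b_j,\ 1/n),\qquad n\le i<j\le2n,$$

as $(u_k,\delta_k)$. Then $|u_k|\to0$, and (F1) and (F3) hold.

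Given $U\in\mathfrak n(0)$, the points $b_i$ can be divided into finitely many classes within each of which all differences lie in $U$. For large $n$, two of $b_n,\dots,b_{2n}$ are in the same class. This proves (F2).

Finally, suppose that $w_{k_j}(s_j)\to x$ in $d$, where the $k_j$ are distinct and $\inf s_j>0$. Along a subsequence $s_j\to s>0$, and then $v_{k_j}\to x/s$ in $d$. This is impossible, so (F4) holds. ∎

*Proof of Theorem 3.1.* By Lemmas 3.1 and 3.2 there is a bounded barrel $B$. If it is a neighbourhood of zero, then $E$ is normable and Lemma 3.3 gives (a).

Otherwise $B$ is compact by Lemma 3.4, and $E=X^*$ as in Proposition 1.4. On multiples of $B$ the topology of $E$ agrees with the weak\* topology, by compactness. By Proposition 1.3 it is coarser than the topology of $X^*_c$. A compact space with a countable network is metrizable, so $X$ is separable.

It remains to prove that $E^*=X$. The subspace $E^*$ of $X$ separates the points of $X^*$, so it is dense. If it is proper, there are $a_n\in E^*$ with $\|a_n\|\le4^{-n}$ and $a:=\sum a_n\notin E^*$. The function

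$$f(x):=\sum_n\max\{\langle x,a_n\rangle,-2^{-n}\}$$

is finite, convex, lower semicontinuous and bounded below. By (S) there are $x\in E$ and $z\in\partial f(x)$.

Choose $l$ with $2^l\ge\|x\|+1$. If $\|h\|\le1$ and $a_1,\dots,a_l$ vanish at $h$, then $f(x+h)-f(x)=\langle h,a\rangle$. Hence $a-z$ vanishes on the common kernel of $a_1,\dots,a_l$, and so it lies in their span. This gives $a\in E^*$, a contradiction. ∎

We can now characterize the spaces in which the existence theorems hold.

THEOREM 3.2. *Let $E$ be a locally convex space with a countable network. The following are equivalent*:

(a) *for every proper lower semicontinuous $f$, the set $\{x\mid\partial_+f(x)\ne\emptyset\}$ is dense in $\operatorname{dom}f$*;

(b) *for every proper lower semicontinuous $f$ which is bounded below, there are $x\in\operatorname{dom}f$ and a continuous seminorm $q$ such that*

$$f(x+h)+q(h)\ge f(x)\quad\text{for all }h\in E;$$

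(c) *$E$ is a separable Banach space, or $E$ is isomorphic to $X^*_c$ for a separable Banach space $X$.*

*Proof.* Proposition 1.2 and Corollary 2.1 show that (c) implies (a).

Assume (a), let $f$ be bounded below, and let $\partial_+f(x)\neq\emptyset$. Then $f_+(x;0)\ge0$. So there are a continuous seminorm $p$ and $\lambda>0$ with $f(x+ty)\ge f(x)-t$ whenever $p(y)<1$ and $0<t<\lambda$. Thus $f(x+h)\ge f(x)-p(h)$ for $p(h)<\lambda$. Since $f$ is bounded below, a large multiple of $p$ satisfies (b).

Assume (b). At the point which it provides, $f^\uparrow(x;0)\ge f_+(x;0)\ge0$, so (S) holds. We may suppose that case (b) of Theorem 3.1 occurs. By Proposition 1.3 it suffices to show that each null sequence in $X$ is equicontinuous on $E$.

For $n\ge1$, let $p_n$ be the maximum of $|\langle\cdot,z\rangle|$ over the finitely many terms $z$ of the sequence with $4^{-n-1}<\|z\|\le4^{-n}$, and let $p_n:=0$ if there are none. We must show that $\sup p_n$ is continuous. Put

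$$g_n(r):=\min\{2^{-n},(r-2^{-n})_+\},\qquad f:=-\sum_ng_n\circ p_n .$$

The function $f$ is bounded and continuous. Take $x$ and $q$ as in (b), and choose $l$ with $p_n(x)\le2^{-n}$ for all $n>l$. The terms of $f$ with $n>l$ vanish at $x$, and each $g_n$ is $1$-Lipschitzian. Therefore

$$\sum_{n>l}g_n(p_n(x+h))\le q(h)+\sum_{n\le l}p_n(h)=:Q(h).$$

If $n>l$ and $Q(h)<2^{-n}$, it follows that $p_n(x+h)<2\cdot2^{-n}$, and so $p_n(h)<3\cdot2^{-n}$. By homogeneity $p_n\le3Q$. This also holds for $n\le l$, and $Q$ is continuous. ∎

THEOREM 3.3. *Let $E$ be a separable locally convex space with an $\mathbf N^{\mathbf N}$-base, or a Mackey space with a countable network. The following are equivalent*:

(a) *for every proper lower semicontinuous $f$, the set $\{x\mid f^\uparrow(x;0)=0\}$ is dense in $\operatorname{dom}f$*;

(b) *$E$ satisfies* (S);

(c) *$E$ is a separable Banach space, or $E$ is isomorphic to $X^*_c$ for a separable Banach space $X$.*

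*Proof.* In both cases $E$ has a countable network, by Proposition 1.6. Theorem 3.2 and Proposition 1.1 give (c) $\Rightarrow$ (a) $\Rightarrow$ (b).

Assume (b). We may again suppose that case (b) of Theorem 3.1 occurs, so that $E^*=X$. We must show that each null sequence $(z_n)$ in $X$ is equicontinuous. Its closed absolutely convex hull is compact, which settles the Mackey case.

For an $\mathbf N^{\mathbf N}$-base $(U_\alpha)$ we use a category argument familiar from the theory of webs ([**7**], [**23**]). For a finite sequence $s$, let $C_s$ be the union of the absolute polars $U_\beta^0$ over all $\beta$ extending $s$. This union is directed, so $C_s$ is absolutely convex. Also $C_\emptyset=X$ and $C_s=\bigcup_iC_{si}$. By Baire's theorem there is $\alpha$ such that no $C_{\alpha|k}$ is meagre. The closure of $C_{\alpha|k}$ then contains a closed ball about zero of some radius $r_k\in(0,1]$.

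Discarding finitely many $z_n$, choose $k_n\to\infty$ with $\|z_n\|\le r_{k_n}/2$. Successive approximation, with the $i$th remainder of norm at most $2^{-i-1}r_{k_n+i}$, gives

$$z_n=\sum_{i\ge1}2^{-i}c_{ni},\qquad c_{ni}\in C_{\alpha|(k_n+i-1)} .$$

Choose $\beta_{ni}$ extending $\alpha|(k_n+i-1)$ with $c_{ni}\in U^0_{\beta_{ni}}$. In each coordinate only finitely many $\beta_{ni}$ differ from $\alpha$, so $\beta:=\sup\beta_{ni}$ is finite valued. The closed absolutely convex set $U_\beta^0$ contains every $c_{ni}$, and hence every $z_n$. ∎

**4. Examples.** The first two examples are spaces in which convex functions have subgradients but (S) fails. The last two concern the hypotheses of Section 3.

*Example* 1. Let $H:=l^2$ and $E:=H\times H^*_c$. Then:

(a) both factors satisfy the conditions of Theorem 3.2;

(b) every proper lower semicontinuous convex function on $E$ has subgradients at a dense set of points of its domain;

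(c) $E$ does not satisfy (S).

*Compare.* Theorem 3.1, Corollary 2.1.

*Proof.* The space $E$ has the same dual as the Hilbert space $H\times H$, so (b) follows from [**6**]. It has a countable network. An infinite dimensional Banach space has no compact barrel. Applied to the closed subspace $H^*_c$, this shows that $E$ is not a Banach space. Applied to the quotient $H$, it shows that $E$ has no compact barrel. Theorem 3.1 now gives (c). ∎

*Example* 2. Let $E:=L^\infty[0,1]$ with the Mackey topology $\tau(L^\infty,L^1)$. Then:

(a) $E$ does not satisfy (S);

(b) the conclusion of Theorem 3.3(a) holds for the finer norm topology and for the coarser topology of $(L^1)^*_c$.

*Compare.* Theorem 3.3, Corollary 2.1.

*Proof.* On balls the Mackey topology is that of the $L^1$ norm, so $E$ has a countable network. This topology is strictly coarser than the norm topology, so $E$ is not a Banach space by the open mapping theorem. A compact barrel would absorb the unit ball, by Baire's theorem. But the Rademacher functions show that the unit ball is not compact. Thus Theorem 3.1 gives (a). Part (b) follows from [**15**] and Corollary 2.1. ∎

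*Example* 3. Let $\kappa$ be a regular uncountable cardinal. For $\alpha<\kappa$ let $P_\alpha$ be the coordinate projection of $l^2(\kappa)$ onto $l^2(\alpha)$. Let $E$ be $l^2(\kappa)$ with the seminorms $\|P_\alpha\cdot\|$. Then:

(a) $E$ satisfies conditions (a) and (b) of Theorem 3.2;

(b) $E$ is not a Banach space and is not of the form $X^*_c$;

(c) $E$ has an $\mathbf N^{\mathbf N}$-base if $\kappa$ is the bounding number $\mathfrak b$.

*Compare.* Theorems 3.1, 3.2 and 3.3.

*Proof.* Let $f$ be lower semicontinuous and let $x_0\in\operatorname{dom}f$. For a finitely supported rational vector $u$ and rationals $r$ and $\epsilon>0$, put

$$I(u,r,\epsilon):=\{\alpha<\kappa\mid f(x')<r\text{ and }\|P_\alpha(x'-u)\|<\epsilon\text{ for some }x'\}.$$

This is an initial segment of $\kappa$. By regularity, closing off in countably many steps gives a limit ordinal $\delta<\kappa$ with $x_0\in l^2(\delta)$ and the following property: if $u\in l^2(\delta)$ and $\delta\in I(u,r,\epsilon)$, then $I(u,r,\epsilon)=\kappa$.

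Suppose $f(x)<r$, and choose $u\in l^2(\delta)$ as above with $\|P_\delta x-u\|<\epsilon$. Then $I(u,r,\epsilon)=\kappa$. So for every $\alpha$ there is $x'$ with $f(x')<r$ and $\|P_\alpha(x'-P_\delta x)\|<2\epsilon$. Lower semicontinuity gives $f(P_\delta x)\le f(x)$ for all $x$.

Consequently, if $z$ is a lower Hadamard subgradient of $f|_{l^2(\delta)}$ at $x$, then $z\circ P_\delta\in\partial_+f(x)$. By Proposition 1.2 such points $x$ exist arbitrarily near $x_0$. This proves (a), since the implication (a) $\Rightarrow$ (b) of Theorem 3.2 does not use the network.

The space $E$ has no continuous norm, and it maps continuously onto $l^2$. This gives (b).

For (c), let $(g_\alpha)_{\alpha<\mathfrak b}$ be increasing and unbounded for eventual domination $\le^*$. For $\beta\in\mathbf N^{\mathbf N}$ let $a(\beta)$ be the least $\alpha$ with $g_\alpha\not\le^*\beta$. The sets $\{x\mid\|P_{a(\beta)}x\|\le1/\beta(1)\}$ form an $\mathbf N^{\mathbf N}$-base. ∎

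*Example* 4. Assume that there is a P-point, that is, a free ultrafilter $\mathcal U$ on $\mathbf N$ such that any countably many members of $\mathcal U$ almost contain a single member. The continuum hypothesis implies this [**18**].

For a compact operator $T$ from $l^2$ into a Hilbert space, let $r_T(j)$ be the least rank of an operator at distance at most $2^{-j}$ from $T$. Let $\mathcal J$ consist of those $T$ for which

$$\lim_{i\to\mathcal U}r_T(i+k)/i=0\quad\text{for every }k .$$

This class contains the finite rank operators, and it is closed under scalar multiples and under forming pairs $(T_1,T_2)$. Let $E$ be $l^2$ with the base of neighbourhoods $V_T:=\{x\mid\|Tx\|\le1\}$, $T\in\mathcal J$. Then:

(a) $E$ has a countable network;

(b) $E$ satisfies condition (a) of Theorem 3.3;

(c) $E$ satisfies none of the conditions of Theorem 3.2.

*Compare.* Theorems 3.2 and 3.3.

*Proof.* The topology lies between the weak topology and that of $(l^2)^*_c$, which gives (a). If $\|Sx\|\le\|Tx\|$ for all $x$, then $r_S\le r_T$. Hence a compact $S$ with $r_S(j)\ge j$ defines a seminorm which is continuous on $(l^2)^*_c$ but not on $E$. The last part of the proof of Theorem 3.2 now gives (c).

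Let $B$ be the unit ball. We claim that for any $T_n\in\mathcal J$ there are $S\in\mathcal J$ and an infinite set $A$ with

$$(4.1)\qquad V_S\subset2^nB+V_{T_n}\quad\text{for all }n\in A .$$

Define $S_n:=\min\{|T_n|,2^{-n}\}$ by the functional calculus, and let $Sx:=(S_nx)_{n\in A}$. Splitting $x$ by the spectral projection of $|T_n|$ at $2^{-n}$ gives (4.1) for any $A$. Approximating $S_n$ within $2^{-j-n-1}$ for $n\le j+1$, and discarding the other terms, gives

$$r_S(j)\le\sum_{n\in A,\ n\le j+1}r_{T_n}(j+n+1).$$

As $\mathcal U$ is a P-point, there is $I\in\mathcal U$ along which $r_{T_n}(i+k)/i\to0$ for all $n$ and $k$. Choose $n_1<n_2<\cdots$ such that

$$\sum_{n\le n_{l-1}}r_{T_n}(i+2n_{l-1}+1)\le i/l\quad\text{for }i\in I,\ i\ge n_l/2 .$$

Put $L_l:=\mathbf N\cap[n_l/2,n_{l+1}/2)$. The union of the $L_l$ over one parity of $l$ belongs to $\mathcal U$. Let $A$ consist of the $n_l$ with $l$ of the other parity.

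Fix $k$. If $l$ is large and of the first parity, and $i\in I\cap L_l$, then $k\le n_{l-1}$, and every $n\in A$ with $n\le i+k+1$ is at most $n_{l-1}$. Hence $r_S(i+k)\le i/l$. Thus $S\in\mathcal J$, which proves the claim.

Now let $f$ be proper and lower semicontinuous on $E$. By Corollary 2.1 it has Fréchet subgradients at a norm dense set of points of its domain. Let $z$ be one at $x$, and put $g(h):=f(x+h)-f(x)-\langle h,z\rangle$. Choose $t_n\downarrow0$ with $g>-t_n$ on $t_n2^nB$. Since $B$ is compact in $E$, there are $T_n\in\mathcal J$ with $g>-t_n$ on $t_n(2^nB+V_{T_n})$.

By (4.1), $g>-t_n$ on $t_nV_S$ for $n\in A$. Taking $Y:=V_S\cap\{|\langle\cdot,z\rangle|\le1\}$ in the definition of $f^\uparrow$ gives $f^\uparrow(x;0)\ge-2$. By Proposition 1.1, $f^\uparrow(x;0)=0$, which proves (b). ∎

**5. Conclusions.** In a space with a countable network, all proper lower semicontinuous functions have lower Hadamard subgradients precisely when the space is a Banach space or a dual Banach space with the topology of compact convergence. For the upper subderivative the answer is the same if the space is also a Mackey space or has an $\mathbf N^{\mathbf N}$-base.

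Without either extra assumption, Theorem 3.1 leaves only topologies between the weak\* topology and that of $X^*_c$. We have not determined exactly which of these satisfy (S). Nor do we know whether a space like that of Example 4 exists without an additional axiom.

The table records whether subgradients exist densely for every proper lower semicontinuous function.

| Space | Countable network | $\partial_+$ | $\partial^\uparrow$ | Source |
|---|---|---|---|---|
| separable Banach | yes | yes | yes | Proposition 1.2 |
| $X^*_c$, $X$ any Banach space | if $X$ is separable | yes | yes | Corollary 2.1 |
| $l^2\times(l^2)^*_c$ | yes | no | no | Example 1 |
| $(L^\infty,\tau(L^\infty,L^1))$ | yes | no | no | Example 2 |
| $l^2(\kappa)$, initial segment seminorms | no | yes | yes | Example 3 |
| $l^2$, topology from a P-point | yes | no | yes | Example 4 |
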